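# On the price of adaptive adversaries in adaptive data analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst asks $k$ adaptively chosen statistical queries about a sample that an adversary has inspected and corrupted. Blanc, Lange, Malik, and Tan showed that $O(k\log(1/\tau)/\tau^2)$ samples suffice to answer, to tolerance $\tau$, as though the adversary had corrupted only the underlying distribution. When the adversary really is oblivious, differential privacy reduces the dependence on $k$ to about $\sqrt k$. We determine how much of this saving survives an adaptive adversary. For subtractive, additive, and nasty noise of any fixed rate up to $1/4$, we find the optimal sample size up to constant factors.

For subtractive noise it is $\Theta(\sqrt k/\tau^3)$ once $k\ge 1/\tau^2$. More generally, if each point has at most $d$ possible corruptions, an efficient mechanism uses $O(\sqrt{k\log d}/\tau^3)$ samples, which is optimal in all three parameters for $k\ge(\log d)/\tau^2$. For additive and nasty noise on large domains, no saving is possible. The upper bound extends from statistical queries to arbitrary algorithms, so the equivalence of adaptive and oblivious adversaries composes over $k$ adaptive analyses at cost $\sqrt k$.

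## 1 Introduction

A dataset may be tampered with before it is analyzed, and it is usually analyzed more than once. Each concern comes with its own notion of adaptivity.

1. In robust statistics, an *oblivious* adversary replaces the distribution $\mathcal D$ by a nearby $\widehat{\mathcal D}$ before the sample is drawn. An *adaptive* adversary sees the sample and then edits it [Hub64, BEK02].
2. In adaptive data analysis, an analyst chooses each question after seeing the earlier answers, and may therefore overfit [DFH+15a, HU14].

The first theorem of Blanc, Lange, Malik, and Tan [BLMT22] handles both. A mechanism holding an adaptively corrupted sample of size $O(k\log(1/\tau)/\tau^2)$ can answer $k$ adaptively chosen statistical queries (SQs) so that all answers are $\tau$-accurate for a single oblivious corruption $\widehat{\mathcal D}$. Hence every SQ algorithm that tolerates oblivious adversaries also tolerates adaptive ones.

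This bound is linear in $k$, about the cost of fresh data for every query. The central result of adaptive data analysis is that $\widetilde O(\sqrt k/\tau^2)$ i.i.d. samples suffice [BNS+16], and that result applies unchanged to oblivious adversaries.

**Question 1.** *Can an adaptively corrupted sample also answer quadratically many adaptive queries? What is the optimal sample size?*

The usual arguments do not apply. They show that the mechanism is insensitive to each of many independent points. An adaptive adversary can respond to a change in one clean point by changing a constant fraction of the mechanism's input.

### 1.1 Our contributions

#### 1.1.1 Yes to Question 1 for noise of bounded radius

The *radius* $R$ of a noise model measures, in KL divergence, how far its corruptions are from one fixed random noise process (Definition 3.2). It is $O(1)$ for subtractive noise and binary label noise, on every domain. It is at most $\ln d$ for models of *degree* $d$, in which each point has at most $d$ possible corruptions. It is never more than $\ln|\mathcal X|$, where $\mathcal X$ is the domain.

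**Theorem 1** (Corrupted samples can be reused; see Theorem 5). *In every reasonable noise model of radius at most $R\ge1$, a sample of size $O(\sqrt{kR}/\tau^3)$ suffices for $k$ adaptive SQs against an adaptive adversary.*

The mechanism adds bounded noise to each empirical mean and does not need to know the noise model. We show that the density of its transcript is dominated by that of a second mechanism which reads only a few points of the clean sample. The second mechanism cannot overfit the points it has not read.

#### 1.1.2 Yes to Question 1 for arbitrary algorithms

Blanc and Valiant [BV25] proved that adaptive and oblivious adversaries are equivalent for any single algorithm, at the cost of raising its sample size to the fourth power. Applied to a $\sqrt k$-sample mechanism, this gives $k^2$. We obtain $\sqrt k$.

**Theorem 2** (The equivalence composes; see Theorem 6). *In a model of degree $d$, the acceptance probabilities of $k$ adaptively chosen $s$-sample algorithms can be estimated from an adaptively corrupted sample of size*
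$$O\big(s^{5/2}\sqrt{k\log d}/\tau^3\big)+\mathrm{poly}(s,\log k,\log d,1/\tau),$$
*so that all estimates are $\tau$-accurate for a single oblivious corruption.*

#### 1.1.3 Matching lower bounds

**Theorem 3** (Theorem 1 is optimal; see Theorem 7). *For subtractive noise on a large domain and $k\ge1/\tau^2$, every mechanism needs $\Omega(\sqrt k/\tau^3)$ samples. For $k\ge(\log d)/\tau^2$, some model of degree $d$ needs $\Omega(\sqrt{k\log d}/\tau^3)$.*

For smaller $k$, the formal upper and lower bounds also match up to constants. The cubic dependence on $1/\tau$ separates adaptive from oblivious adversaries even when they can only delete points.

#### 1.1.4 No to Question 1 for additive and nasty noise on large domains

**Theorem 4** (See Theorem 7). *Let $L=\ln|\mathcal X|$ and assume $|\mathcal X|\ge(k/\tau)^3$. For additive and for nasty noise, the optimal sample size is as follows.*

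| Number of queries | Mechanisms | Sample size |
|---|---|---|
| $2\le k\le L$ | all | $\Theta(k\log(1/\tau)/\tau^2)$ |
| $L\le k\le L/\tau^2$ | all | $\Theta\big(k\log(1+\frac{L}{k\tau^2})/\tau^2\big)$ |
| $k\ge L/\tau^2$ | all | $\Theta\big(L\log(1+\frac{k\tau^2}{L})/\tau^4\big)$ |
| $k\ge L/\tau^2$ | black-box | $\Theta(\sqrt{kL}/\tau^3)$ |

A *black-box* mechanism accesses queries only by evaluating them, and makes at most $|\mathcal X|^{1/5}$ evaluations outside its sample. By the first row, the bound of [BLMT22] is the best possible bound that ignores the domain, including its logarithmic factor.

### 1.2 Other related work

**Adaptive and oblivious adversaries.** The closest works are [BLMT22] and [BV25]. Lemma 4.1 is a small extension of an argument in the former, and Theorem 2 uses the main theorem of the latter. Separations are known for Gaussian mean testing [CHL+23] and for distribution learning on infinite domains [LBK25]. Planted points that carry information about the sample appear in [BLMT22, LBK25].

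**Adaptive data analysis.** Without corruption, $\sqrt k$ rates follow from privacy [DFH+15a, BNS+16], mutual information [RZ16, FS18], or subsampling [Bla23]. Lower bounds come from interactive fingerprinting codes [HU14, SU15]. See [GLL+26] for recent work on the dependence on $\tau$ in that setting.

**Borrowed techniques.** Our upper bound combines Maurey's sampling argument [Pis81], sample compression [LW86], and max-information [DFH+15b]. Dagan and Kur [DK22] used bounded noise to avoid a $\sqrt{\log k}$ loss in private query answering, and we use it for the same purpose. The upper bound in the third row of Theorem 4 follows from the known description-length analysis of multiplicative weights [HR10, DFH+15b]. Our lower bounds use soft covering [Wyn75, Cuf13], the one-time pads of [HU14, SU15], and a fingerprinting code in the style of [Tar03, SU15] with a centered, clipped score as in [DSS+15].

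### 1.3 Discussion and future work

**Implications.** Every $k$-query SQ algorithm for agnostic learning with binary labels can be run under nasty classification noise on $O(\sqrt k/\tau^3)$ samples. In the other direction, the mechanisms of [BNS+16] remain private and empirically accurate on a corrupted sample. Our lower bounds therefore show that their generalization guarantee fails under adaptive corruption.

**The mechanism as a channel.** The adversary knows the sample but cannot ask queries, and the analyst asks queries but cannot see the sample. Accuracy forces the mechanism to carry messages from one to the other. In each of our tight bounds, the sample size is $1/\tau^2$ times the number of bits that it must carry.

**Future work.** We do not determine the dependence on the corruption rate, or the optimal dependence on $\tau$ for label noise. Our lower bounds also let the adversary depend on the analyst's strategy, as the definition in [BLMT22] permits. It would be interesting to know the cost when it cannot.

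## 2 Preliminaries

The domain $\mathcal X$ is finite, and $\mathcal U(S)$ is the uniform distribution on a multiset $S$. Throughout, $0<\tau\le1$.

**Fact 2.1** (Bounded differences). *If changing one of $n$ independent inputs changes $f$ by at most $c$, then $\Pr[f\ge\mathbb Ef+y]\le e^{-2y^2/(nc^2)}$ for $y>0$, and $\mathrm{Var}f\le nc^2/4$.*

**Fact 2.2** (Change of measure). *For $F\ge0$, we have $\ln\mathbb E_QF\ge\mathbb E_P\ln F-\mathrm{KL}(P\|Q)$.*

Our bounds are stated in terms of
$$B(k,\tau,R):=k\ln\Big(1+\frac1\tau\sqrt{\frac{\min\{R,k\}}k}\Big).$$
This is at most $\min\{k\ln(1+1/\tau),\sqrt{kR}/\tau\}$, and it is $\Theta(\sqrt{kR}/\tau)$ when $k\ge R/\tau^2$. It is nondecreasing in $k$. Changing any argument by a constant factor changes it by at most a constant factor.

## 3 Adversarial noise models

Following [BLMT22], a noise model is a cost function $\rho$ with a budget $\eta$. We call $\widehat{\mathcal D}$ a *corruption* of $\mathcal D$ if $\rho(\mathcal D,\widehat{\mathcal D})\le\eta$. The adaptive adversary sees $S\sim\mathcal D^n$ and outputs $\widehat S$ such that $\mathcal U(\widehat S)$ is a corruption of $\mathcal U(S)$.

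**Definition 3.1** (Reasonable models). For $\ell\ge1$, a model is *$\ell$-reasonable* if every distribution is a corruption of itself and the following two conditions of [BLMT22] hold.

- *Closure under mixtures.* If $\widehat{\mathcal D}_i$ is a corruption of $\mathcal D_i$ for each $i$, then $\sum\theta_i\widehat{\mathcal D}_i$ is a corruption of $\sum\theta_i\mathcal D_i$ for all mixture weights $\theta$.
- *Locality.* Every corruption of $\mathcal D_1$ is within total variation distance $\ell\cdot\mathrm{TV}(\mathcal D_1,\mathcal D_2)$ of some corruption of $\mathcal D_2$.

**Definition 3.2** (Radius). A model has *radius at most $R$* if there is a Markov kernel $K$ on $\mathcal X$ such that $\mathrm{KL}(\widehat{\mathcal D}\,\|\,\mathcal DK)\le R$ whenever $\widehat{\mathcal D}$ is a corruption of $\mathcal D$. Here $\mathcal DK$ is the law of the output of $K$ on a draw from $\mathcal D$.

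The kernel that outputs a uniform point shows that every model has radius at most $\ln|\mathcal X|$.

### 3.1 Standard noise models

**Additive noise.** Here $\widehat{\mathcal D}=(1-\eta)\mathcal D+\eta\mathcal E$ for some distribution $\mathcal E$. The adversary may add $\lfloor\eta n/(1-\eta)\rfloor$ points. This model is $1$-reasonable.

**Subtractive noise.** Here $\widehat{\mathcal D}\le\mathcal D/(1-\eta)$ pointwise. The adversary may delete up to $\eta n$ points. This model is $\frac1{1-\eta}$-reasonable, and the identity kernel gives radius at most $\ln\frac1{1-\eta}$.

**Pointwise models** [BV25]. Changing $x$ to $y$ has a cost in $[0,\infty]$, which is zero when $x=y$. A corruption is a distribution that can be coupled with $\mathcal D$ at expected cost at most $1$. The adversary may edit the $n$ points at average cost at most $1$. The *degree* $d$ is the largest number of points reachable at finite cost from one point.

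These models are $1$-reasonable: for locality, keep the edits on the common part of $\mathcal D_1$ and $\mathcal D_2$ and leave the rest unedited. If $K$ outputs a uniform reachable point, then $\widehat{\mathcal D}\le d\cdot\mathcal DK$, so the radius is at most $\ln d$. *Nasty noise* charges $1/\eta$ for any change. *Label noise* charges $1/\eta$ for changing a label and forbids other changes.

Our lower bounds use only the concrete sample edits just described.

### 3.2 Mechanisms

A *query of order $s$* is a function $\phi:\mathcal X^s\to[-1,1]$. Write $\phi(\mathcal D)=\mathbb E_{\mathcal D^s}\phi$ and $\phi(S)=\phi(\mathcal U(S))$. SQs are the case $s=1$, which is the default. A mechanism receives $\widehat S$ and answers an analyst's queries $\phi_1,\dots,\phi_k$ in turn. Its coins are hidden from the adversary.

By conditioning on the analyst's coins, we may take the analyst to be deterministic. Then the *transcript* of answers $t=(a_1,\dots,a_k)$ determines the queries.

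**Definition 3.3** (Accuracy [BLMT22]). A transcript is *bad* for $\mathcal D$ if no corruption $\widehat{\mathcal D}$ of $\mathcal D$ satisfies $|a_i-\phi_i(\widehat{\mathcal D})|\le\tau$ for all $i$. A mechanism is *$(\tau,\delta)$-accurate* if, for every distribution, analyst, and adaptive adversary, the transcript is bad with probability at most $\delta$.

The *sample complexity* is the least $n_0$ such that a $(\tau,1/10)$-accurate mechanism exists for every $n\ge n_0$.

## 4 Proof of Theorem 1: Bounded noise neutralizes adaptive adversaries

Let $\sigma=\tau/2$. The *bounded-noise mechanism* answers
$$a_i=\phi_i(\widehat S)+\sigma Z_i,$$
where the $Z_i$ are independent with density $h(z)=\frac{15}{16}(1-z^2)^2$ on $(-1,1)$.

**Theorem 5** (Formal version of Theorem 1). *There is an absolute constant $C$ such that, in every $\ell$-reasonable model of radius at most $R\ge1$, the bounded-noise mechanism is $(\tau,\delta)$-accurate for $k$ SQs whenever*
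$$n\ge C\ell^2\,\frac{B(k,\tau,R)+\ln(2/\delta)}{\tau^2}.$$

Fix $\mathcal D$ and the analyst. Let $A_t\subseteq\mathcal X^n$ be the set of samples that the adversary can turn into some $\widehat S$ with $|a_i-\phi_i(\widehat S)|\le\tau/2$ for all $i$. Let $A_t^{+j}$ be the set of samples within Hamming distance $j$ of $A_t$.

**Lemma 4.1** (One bad transcript). *For SQs in an $\ell$-reasonable model, if $t$ is bad and $j\le\tau n/(8\ell)$, then $\mathcal D^n(A_t^{+j})\le\exp(-\tau^2n/(32\ell^2))$.*

**Lemma 4.2** (From one transcript to all). *Suppose the queries have order $s$ and the radius is at most $R\ge1$. Let $B=B(k,\tau,sR)$. There is $j=O(B)$ with the following property. If $\mathcal D^n(A_t^{+j})\le\beta$ for every bad $t$, then the bounded-noise mechanism produces a bad transcript with probability at most $\delta/2+(2/\delta)e^{O(B)}\beta$.*

Theorem 5 follows by substituting Lemma 4.1 into Lemma 4.2 with $s=1$.

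### 4.1 Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* As $\widehat{\mathcal D}$ ranges over the corruptions of $\mathcal D$, the vectors $(\phi_i(\widehat{\mathcal D}))_i$ form a nonempty convex set. It is disjoint from the cube $t+[-\tau,\tau]^k$. By separation, there is $\lambda$ with $\|\lambda\|_1=1$ such that $\Psi=\sum_i\lambda_i\phi_i$ satisfies $\Psi(\widehat{\mathcal D})\le\lambda\cdot t-\tau$ for every corruption. Define
$$f(S)=\sup\{\Psi(\mathcal E):\mathcal E\text{ is a corruption of }\mathcal U(S)\}-(\lambda\cdot t-\tau).$$

If we choose a corruption of $\mathcal U(S)$ for each $S$ and average over $S\sim\mathcal D^n$, we get a corruption of $\mathcal D$. Hence $\mathbb Ef\le0$. By locality, changing one point changes $f$ by at most $2\ell/n$. Finally, $f\ge\tau/2$ on $A_t$, so $f\ge\tau/4$ on $A_t^{+j}$. Apply Fact 2.1. ∎

For Lemma 4.2, we need to bound the loss in log-likelihood when an exact mean is replaced by a sample mean.

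**Lemma 4.3.** *Let $R\ge1$ and $B=B(k,\tau,R)$. There are an integer $r\ge0$, a probability density $g$ on $\mathbb R$, and a function $c$ on $(-1,1)$ with*
$$rR=O(B),\qquad k\ln\mathbb E_{Z\sim h}e^{c(Z)}=O(B),$$
*such that the following holds. Let $\mu$ be the mean of a $[-1,1]$-valued random variable, and let $\bar\mu$ be the average of $r$ independent copies, with $\bar\mu=0$ if $r=0$. Put $\Delta=(\mu-\bar\mu)/\sigma$. Then*
$$\mathbb E\ln g(z+\Delta)\ge\ln h(z)-c(z)\qquad\text{for all }z\in(-1,1).\tag{1}$$

*Proof.* Let $x=\sqrt{R/k}/\tau$, and note that $h\le1$. For $r\ge1$, put $v=1/(r\sigma^2)$. Each centered copy has second moment at most $1$ and fourth moment at most $4$, so
$$\mathbb E\Delta=0,\qquad\mathbb E\Delta^2\le v,\qquad\mathbb E\Delta^4\le4v^2.$$

*Case 1: $k<R$.* Take $r=0$, let $g$ be uniform on $[-1-1/\sigma,1+1/\sigma]$, and let $c=\ln(2+2/\sigma)$.

*Case 2: $R\le k<R/\tau^2$.* Here $x>1$. Take $r=\lceil k/R\rceil$, so that $rR\le2k$ and $v\le4x^2$. Let $g$ be the density of $N(0,1+v)$. Then (1) holds with $c=\frac12\ln(2\pi e(1+v))=O(\ln(1+x))$.

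*Case 3: $k\ge R/\tau^2$.* Here $x\le1$ and $B=\Theta(kx)$. Take $r=\lceil4\sqrt{k/R}/\tau\rceil$, so that $rR\le5kx$ and $v\le x$. Put $\theta=\sqrt v$, and continue the logarithm linearly below $\theta$:
$$\psi(y)=\begin{cases}\ln y&y\ge\theta,\\ \ln\theta+(y-\theta)/\theta&y<\theta.\end{cases}$$
Let
$$g(z)=\frac{15}{16N}\,e^{2\psi(1-z)+2\psi(1+z)},$$
where $N$ normalizes. We have $Ng=h$ on $|z|\le1-\theta$. Each remaining tail of $Ng$ has mass at most $\theta^3\int_0^\infty e^{-2y}(2+y)^2dy=3.25\,\theta^3$. Hence $\ln N\le7v$.

The function $\psi$ is continuously differentiable, and $|\psi''(y)|\le\max\{y,\theta\}^{-2}$ for $y\ne\theta$. Fix $y>0$. The error in the first-order expansion of $\psi(y\pm\Delta)$ about $y$ is always at most $\Delta^2/(2v)$. If $|\Delta|\le y/2$, it is also at most $2\Delta^2/y^2$. If $|\Delta|>y/2$, the first bound is at most $2\Delta^4/(vy^2)$. Taking expectations and using $\psi(y)\ge\ln y$ gives
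$$\mathbb E\,\psi(y\pm\Delta)\ge\ln y-\min\{1/2,\ 10v/y^2\}.$$
So (1) holds with
$$c(z)=7v+\min\Big\{1,\frac{20v}{(1-z)^2}\Big\}+\min\Big\{1,\frac{20v}{(1+z)^2}\Big\}.$$
Since $\mathbb E(1\pm Z)^{-2}=5/2$, we have $\mathbb Ec(Z)\le107v$. Also $0\le c\le9$. Therefore $\mathbb Ee^{c(Z)}\le1+O(v)$, and $kv=O(B)$. ∎

*Proof of Lemma 4.2.* Take $r,g,c$ from Lemma 4.3, with $sR$ in place of $R$. Set $j=rs=O(B)$.

Define a *reference mechanism* that is given the clean sample $S$. It draws $r$ independent $s$-tuples $Y_1,\dots,Y_r$ from $(\mathcal U(S)K)^s$. It answers $\phi_i$ with $\bar\phi_i+\sigma Z_i'$, where $\bar\phi_i=\frac1r\sum_u\phi_i(Y_u)$ and the $Z_i'\sim g$ are independent. The real and reference transcripts have densities
$$p(t\mid\widehat S)=\prod_i\frac1\sigma h\Big(\frac{a_i-\phi_i(\widehat S)}\sigma\Big),\qquad q(t\mid S)=\mathbb E_Y\prod_i\frac1\sigma g\Big(\frac{a_i-\bar\phi_i}\sigma\Big).$$

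Fix $S$, $\widehat S$, and $t$ with $p(t\mid\widehat S)>0$. Put $z_i=(a_i-\phi_i(\widehat S))/\sigma$. Use Fact 2.2 to change the law of the tuples to $\mathcal U(\widehat S)^s$, which costs at most $rsR$ in KL divergence. Because $t$ is fixed, so are the queries. Under the new law, each $\bar\phi_i$ is therefore an average of $r$ independent variables with mean $\phi_i(\widehat S)$. By (1),
$$\ln q(t\mid S)\ge\ln p(t\mid\widehat S)-\sum_ic(z_i)-rsR.\tag{2}$$

In the real interaction, the $z_i$ are the independent variables $Z_i$. By Markov's inequality, $\sum_ic(Z_i)\le O(B)+\ln(2/\delta)$ except with probability $\delta/2$. Moreover, $S\in A_t$ always holds in the real interaction. Integrating (2) gives
$$\Pr_{\rm real}[t\text{ is bad}]\le\frac\delta2+\frac2\delta\,e^{O(B)}\Pr_{\rm ref}[t\text{ is bad and }S\in A_t].$$

The reference mechanism reads at most $j$ positions of $S$, chosen independently of $S$. Redraw those positions from $\mathcal D$ to obtain $S'$. Then $S'\sim\mathcal D^n$ is independent of $t$, and $S\in A_t$ implies $S'\in A_t^{+j}$. So the last probability is at most $\beta$. ∎

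## 5 Proof of Theorem 2: Composition for arbitrary algorithms

The acceptance probability of an $s$-sample algorithm is a query of order $s$. In this section the adversary edits the $n$ points in place, as in [BV25].

**Theorem 6** (Formal version of Theorem 2). *There is an absolute constant $C$ such that, in every pointwise model of degree $d\ge2$, the bounded-noise mechanism is $(\tau,\delta)$-accurate for $k$ queries of order $s$ whenever*
$$n\ge Cs^2\,\frac{B(k,\tau,s\ln d)+\ln(2/\delta)}{\tau^2}+C\Big(\frac{s\ln(2k)}{\tau^2}\Big)^4\ln^2d.$$

These queries are not linear in the distribution, so the separation argument is unavailable. We replace it with the following result.

**Fact 5.1** ([BV25], main theorem with error $0.1$). *Consider a pointwise model of degree $d\ge2$, a test $F:\mathcal X^N\to\{0,1\}$, and $n\ge C'N^4\ln^2d$, where $C'$ is an absolute constant. For every adaptive adversary, the probability that $F$ accepts $N$ points drawn without replacement from $\widehat S$ is at most $\sup_{\widehat{\mathcal D}}F(\widehat{\mathcal D})+0.1$. The supremum is over corruptions of $\mathcal D$.*

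*Proof of Theorem 6.* Fix a bad $t$ and define
$$f(S)=\tau-\min_{\widehat S}\max_i|a_i-\phi_i(\widehat S)|,$$
where $\widehat S$ ranges over legal edits of $S$. If one point of $S$ changes, the adversary can leave that point unedited and keep all its other edits. So $f$ changes by at most $2s/n$.

Let $F$ use $O(\ln(2k)/\tau^2)$ disjoint blocks of $s$ points to estimate all $k$ queries. On i.i.d. input, all estimates are within $\tau/64$ with probability $0.99$. Let $F$ accept if each estimate is within $\tau-\tau/32$ of the corresponding $a_i$.

Since $t$ is bad, $F(\widehat{\mathcal D})\le0.01$ for every corruption $\widehat{\mathcal D}$. If $f(S)>\tau/16$, some edit of $S$ makes $F$ accept with probability at least $0.99$ under sampling with replacement. Without replacement, this probability is at least $0.99-N^2/n\ge0.98$. Fact 5.1 gives
$$\Pr[f>\tau/16]\le0.11/0.98<1/2.$$

A mean exceeds a median by at most one standard deviation, so $\mathbb Ef\le\tau/16+s/\sqrt n\le\tau/8$. For $j\le\tau n/(8s)$, we have $f\ge\tau/4$ on $A_t^{+j}$. By Fact 2.1,
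$$\mathcal D^n(A_t^{+j})\le\exp(-\tau^2n/(128s^2)).$$
Apply Lemma 4.2 with $R=\max\{1,\ln d\}$. ∎

## 6 Proofs of Theorems 3 and 4: Lower bounds against all mechanisms

**Theorem 7** (Formal version of Theorems 3 and 4). *Fix $\eta\in(0,1/4]$. There is $\tau_0>0$ such that the following hold for all $\tau\le\tau_0$ and $k\ge2$, with constants depending only on $\eta$.*

1. *Subtractive noise on any sufficiently large domain has sample complexity $\Theta(B(k,\tau,1)/\tau^2)$.*
2. *For each $d\ge3$, some pointwise model of degree $d$ has sample complexity $\Theta(B(k,\tau,\ln d)/\tau^2)$.*
3. *If $|\mathcal X|\ge(k/\tau)^3$, additive and nasty noise have sample complexity*
$$\Theta\Big(\frac1{\tau^2}\ln\binom{k+\nu}{k}\Big),\qquad\nu=\Big\lceil\frac{\min\{k,\ln|\mathcal X|\}}{\tau^2}\Big\rceil.$$
4. *In the setting of item 3, black-box mechanisms have sample complexity $\Theta(B(k,\tau,\ln|\mathcal X|)/\tau^2)$.*

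**Proof overview.** The adversary and the analyst share a long list of random queries. The adversary finds one that overfits the sample, which takes about $\tau^2n$ bits to name, and writes its name into the sample. The analyst reads the name with $k-1$ queries and then asks the overfitting query.

A mechanism might try to obscure the name, since it may answer according to any corruption and $\eta$ is much larger than $\tau$. We remove this freedom with two points on which every query takes the values $+1$ and $-1$.

Call the elements of $[r]\times[d]$ *users*. A word $w\in[d]^r$ selects the *coalition* $\{(j,w_j):j\in[r]\}$. For a function $\chi$ on users, let $\chi(w)$ be its average over this coalition.

**Definition 6.1** (Codes). An *$(r,d,b)$-code with $k$ queries and tolerance $\gamma$* is a randomized procedure that asks a responder at most $k$ queries $\chi:[r]\times[d]\to\{-1,0,1\}$. It then outputs a list $\mathcal L\subseteq[d]^r$ with $|\mathcal L|\le e^{-b}d^r$. We require
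$$\Pr[\text{every answer is within }\gamma\text{ of }\chi(w),\text{ and }w\notin\mathcal L]\le0.05$$
for every $w$ and every *blind* responder, meaning one that knows $w$ but sees each query only on the coalition. The code is *open* if the same holds for responders that see the queries in full.

**Lemma 6.2** (Codes exist). *There are absolute constants $\gamma_0,c,C>0$ such that, for $\gamma\le\gamma_0$, $d\ge2$, $k\ge1$, and $R=\ln d$, the following codes exist with $k$ queries, tolerance $\gamma$, and $r\le3k/\gamma$.*

- *(a) If $k\le CR/\gamma^2$, an open code with $b\ge cB(k,\gamma,R)$.*
- *(b) If $k\ge CR/\gamma^2$, an open code with $b\ge c(R/\gamma^2)\ln(k\gamma^2/R)$.*
- *(c) If $k\ge CR/\gamma^2$, a code with $b\ge c\sqrt{kR}/\gamma$.*

**Lemma 6.3** (Codes give lower bounds). *Let $\eta\le1/4$ and $\tau\le\eta/10$. Suppose there is an $(r,d,b)$-code with $k-1$ queries and tolerance $8\tau/\eta$, and let*
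$$100/\tau^2\le n\le b/(10^4\tau^2).$$
*Then no mechanism is $(\tau,1/10)$-accurate for $k$ queries with $n$ samples in any of these settings:*

- *(i) additive or nasty noise with $|\mathcal X|\ge rd^2+9b^2$, provided that either the code is open, or the mechanism accesses queries only by evaluation and makes at most $d/100$ evaluations outside its sample;*
- *(ii) subtractive noise on a sufficiently large domain, provided that $d=2$;*
- *(iii) a certain pointwise model of degree $d+1$.*

### 6.1 Proof of Lemma 6.2

We use the following Chernoff bound twice. The fraction of words that agree with a given word in at least $3r/4$ coordinates is at most
$$\exp\big(-r\,\mathrm{KL}(\mathrm{Ber}(3/4)\,\|\,\mathrm{Ber}(1/d))\big)\le d^{-r/6}.\tag{3}$$

**Random queries.** For (a) and (b), ask $k$ queries whose values are independent uniform signs. Consider the words that are consistent with all answers to within $\gamma$. If the answers are accurate, these words include $w$, and each such $w'$ satisfies $|\chi(w')-\chi(w)|\le2\gamma$ for every query.

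Let $p$ be the maximum, over $r/4\le m\le r$, of the probability that a sum of $2m$ uniform signs has absolute value at most $2\gamma r$. By (3), the expected fraction of words satisfying those $k$ inequalities is at most $d^{-r/6}+p^k$. Output the consistent words if their fraction is at most $100$ times this bound, and output the empty list otherwise. By Markov's inequality, this is an open code with
$$b\ge\min\{rR/6,\ k\ln(1/p)\}-\ln200.\tag{4}$$

*Part (a).* Let $R'=\min\{R,k\}$ and $x=\sqrt{R'/k}/\gamma$. Let $x_0$ be a large constant, and first suppose $x\ge x_0$. Take $r=\lceil kx/R'\rceil$, so that $r\ge x$ and $\gamma^2r\le2/x$. A sum of $2m$ signs is even and takes each value with probability at most $1/\sqrt{\pi m}$. Hence
$$p\le3(\gamma\sqrt r+1/\sqrt r)\le8/\sqrt x\le x^{-1/4}.$$
Since $rR\ge kx$, inequality (4) gives $b\ge(k/8)\ln x=\Omega(B(k,\gamma,R))$.

Now suppose $x<x_0$. For small enough $\gamma_0$, the integer $k'=\lfloor R/(\gamma x_0)^2\rfloor$ lies between $\max\{1,R\}$ and $k$. The previous case applies with $k'$ queries and gives $b=\Omega(R/\gamma^2)$. This suffices, because $B(k,\gamma,R)\le\sqrt C\,R/\gamma^2$.

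*Part (b).* The standard lower bound on binomial tails gives $1-p\ge e^{-C_1\gamma^2r}$ when $\gamma^2r\ge1$ and $\gamma\le\gamma_0$, for an absolute constant $C_1\ge1$. Let $y=k\gamma^2/R\ge C$ and $r=\lfloor\ln y/(2C_1\gamma^2)\rfloor$. For large $C$ we have $\gamma^2r\ge1$, and
$$k\ln(1/p)\ge k/\sqrt y=(R/\gamma^2)\sqrt y.$$
Now (4) gives the claim.

**Fingerprinting queries.** For (c), set
$$J=\lfloor k/2\rfloor,\qquad\Gamma=3\gamma,\qquad\Lambda=\Gamma\sqrt{24JR},\qquad r=\lfloor J/(50\Lambda)\rfloor.$$
For large $C$ and small $\gamma_0$, the number $J$ is large, $r=\Theta(\sqrt{k/R}/\gamma)$, $r\ge100/\gamma^2$, and $\Gamma^2r\le\sqrt J$.

Every user starts *active*, with score $0$. Each round $i=1,\dots,J$ has three steps.

1. Ask for the indicator of the active users. Let $\hat\theta_i$ be the answer, clipped to $[0,1]$.
2. Draw $p_i$ uniformly from $[-1,1]$. Ask a query $\chi_i$ that is $0$ on inactive users and consists of independent signs of mean $p_i$ on active users. If the answer is $a_i$, let $e_i$ be $a_i-\hat\theta_ip_i$ clipped to $[-\Gamma,\Gamma]$.
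3. Add $e_i(\chi_i(u)-p_i)$ to the score of each active user $u$. A user whose score reaches $\Lambda$ is *accused* and becomes inactive.

At the end, choose $\hat w_j$ so that $(j,\hat w_j)$ is accused, whenever this is possible. Output all words that agree with $\hat w$ in at least $3r/4$ coordinates. By (3), we may take $b=rR/6=\Omega(\sqrt{kR}/\gamma)$.

To bound the failure probability, fix $w$ and the responder's coins.

*Few users outside the coalition are accused.* Let $u$ be such a user. The responder is blind, so given the past and $p_i$, the value $\chi_i(u)$ is independent of $e_i$. Given also $e_i$, the increment to the score of $u$ has mean zero and lies in an interval of length $2\Gamma$. By the maximal Azuma–Hoeffding inequality, $u$ is accused with probability at most $e^{-\Lambda^2/(2J\Gamma^2)}=d^{-12}$. By Markov's inequality, with probability $0.99$ at most $r/20$ such users are accused.

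*Most of the coalition is accused.* Let $\theta_i$ be the active fraction of the coalition in round $i$. Let $\Sigma_i$ be the sum of $\chi_i(u)-p_i$ over its active members. Then the coalition's total score increases by $e_i\Sigma_i$, and $\chi_i(w)=\theta_ip_i+\Sigma_i/r$. Let $I_i$ indicate the event $|a_i-\hat\theta_ip_i|<\Gamma$.

Condition on everything before $p_i$ is drawn. Then $a_i$ is a function of the active coalition's signs. Put $G(p)=\mathbb E[e_i\mid p_i=p]$. Differentiating both the law of the signs and the clipped expression gives, for all but finitely many $p$,
$$(1-p^2)G'(p)=\mathbb E\big[e_i\Sigma_i-\hat\theta_i(1-p^2)I_i\ \big|\ p_i=p\big].$$
Integration by parts gives
$$\frac12\int_{-1}^1(1-p^2)G'(p)\,dp=\int_{-1}^1pG(p)\,dp\ge-\Gamma.$$
So $W_i=e_i\Sigma_i-\hat\theta_i(1-p_i^2)I_i$ has conditional mean at least $-\Gamma$. Its conditional second moment is at most $2\Gamma^2r+2\le4\sqrt J$.

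Also, $V_i=(1-p_i^2)\mathbf 1[|\Sigma_i|<\gamma r]$ lies in $[0,1]$ and has conditional mean at least $2/3-1/(\gamma^2r)\ge0.65$. By Chebyshev's inequality for martingales, with probability $0.98$,
$$\sum_iW_i\ge-\Gamma J-20J^{3/4}\qquad\text{and}\qquad\sum_iV_i\ge0.6J.\tag{5}$$

Suppose that (5) holds, all answers are accurate, and more than $r/10$ coalition members are never accused. Then $\hat\theta_i\ge0.1-\gamma$ in every round, and $|\Sigma_i|<\gamma r$ implies $I_i=1$. The coalition's total score is therefore at least
$$(0.1-\gamma)\,0.6J-\Gamma J-20J^{3/4}>J/20.$$
But every score is at most $\Lambda+2\Gamma\le2\Lambda$, so the total is at most $2\Lambda r\le J/25$. This is a contradiction.

Outside an event of probability $0.03$, accurate answers thus force $\hat w$ to agree with $w$ in at least $0.85r$ coordinates. In that case $w\in\mathcal L$. ∎

### 6.2 Proof of Lemma 6.3

The hypothesis on $n$ implies $b\ge10^6$. Set
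$$\alpha=\eta-\tau,\qquad\beta=1-3\alpha\ge\tfrac14,\qquad\xi=33\tau,\qquad M=\lceil e^{b/2}\rceil,\qquad N=\lceil4b^2\rceil.$$

**The domain.** We use four kinds of points:

- two *anchors* $z_+$ and $z_-$;
- *data points* $(x,y)\in[N]\times\{\pm1\}$;
- *carriers* $(u,\kappa)$, where $u$ is a user and $\kappa$ is a key;
- *sources*, which the nasty adversary will turn into carriers.

In setting (i), keys lie in $[d]$ and there is one source. In settings (ii) and (iii), keys lie in $\mathbb Z_3^k$. Setting (ii) needs no sources.

In setting (iii), the sources are the tuples $(j,\kappa_1,\dots,\kappa_d)$. At cost $1/\eta$, such a source may become any carrier $((j,a),\kappa_a)$, and either anchor may become the other. No other change is allowed. This model has degree $d+1$, and its corruptions are nasty corruptions. We treat it together with nasty noise.

**The analyst.** Draw the following independently and uniformly: a key $\kappa_u$ for each user, words $w^1,\dots,w^M\in[d]^r$, and vectors $g_1,\dots,g_M\in\{\pm1\}^N$. Together with the coins of the code, these are the *secrets*. Accuracy holds for each value of the secrets, and so it holds on average over them.

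Let $\mathcal C_m$ be uniform on the carriers $(u,\kappa_u)$ with $u$ in the coalition of $w^m$. In setting (iii), the source of such a carrier with $u=(j,a)$ is $(j,\kappa_{(j,1)},\dots,\kappa_{(j,d)})$.

Every query has $\phi(z_\pm)=\pm1$, and unspecified values are $0$. The analyst first runs the code, giving it the mechanism's answers divided by $\alpha$. The code's $i$th query $\chi$ is placed on the carriers by
$$\phi(u,\kappa)=\begin{cases}\chi(u)\,\mathbf 1[\kappa=\kappa_u]&\text{in setting (i)},\\ \chi(u)+\kappa_u[i]-\kappa[i]\pmod 3&\text{in settings (ii) and (iii)},\end{cases}$$
with residues read in $\{-1,0,1\}$.

The analyst then picks $\hat m$ with $w^{\hat m}\in\mathcal L$, or an arbitrary index if there is none. Its last query is $\Psi_{\hat m}$, where $\Psi_m$ equals $y\,g_m(x)$ on data points, $-1$ on sources, and $\zeta$ on carriers. Here $\zeta=-1$ for subtractive noise and $\zeta=+1$ otherwise.

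**Two experiments.** Let $\mathcal G$ be uniform on the data points, and let $\mathcal G_m(x,y)=(1+\xi y\,g_m(x))/(2N)$. With a placeholder symbol $\star$, define
$$Q=\alpha(\delta_{z_+}+\delta_{z_-}+\delta_\star)+\beta\mathcal G.$$
Define $Q_m$ in the same way, using $\mathcal G_m$. The observed sample size $n'$ is $\lfloor n/(1-\eta)\rfloor$ for additive noise, $n$ for nasty noise, and an independent $\mathrm{Bin}(n,1-\alpha)$ variable for subtractive noise.

- In the *planted* experiment, draw $m\in[M]$ uniformly and then $T\sim Q_m^{n'}$.
- In the *null* experiment, draw $T\sim Q^{n'}$. Then draw $m$ from its conditional law in the planted experiment, given $T$ and the secrets. This law depends on $T$ only through its data points.

In both experiments, the mechanism receives the sample $\widehat S$ obtained by replacing each $\star$ in $T$ with an independent draw from $\mathcal C_m$.

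**Step 1: The experiments are close.** It suffices to compare the joint laws of $T$ and the secrets. We have
$$\mathbb E_Q\Big[\frac{Q_m}Q\cdot\frac{Q_{m'}}Q\Big]=1+\frac{\beta\xi^2\langle g_m,g_{m'}\rangle}N,$$
and $n'\xi^2\le2n\xi^2\le b/4$. Separate the terms with $m=m'$ from the others, and apply Hoeffding's lemma to the latter. The $\chi^2$-divergence between the experiments is then at most
$$\frac{e^{b/4}}M+\exp\Big(\frac{(b/4)^2}{2N}\Big)-1\le0.02.$$
So their total variation distance is less than $0.1$.

**Step 2: Extremal corruptions.** Suppose $P$ arises from $\mathcal D$ by a corruption of rate exactly $\alpha$ that adds mass only where $\phi=1$ and removes mass only where $\phi=-1$. Then every rate-$\eta$ corruption $\widehat{\mathcal D}$ of $\mathcal D$ satisfies
$$\phi(\widehat{\mathcal D})\le\phi(P)+3\tau.\tag{6}$$
We check this in each model.

- For additive noise, $\phi(P)=(1-\alpha)\phi(\mathcal D)+\alpha$, while $\phi(\widehat{\mathcal D})\le(1-\eta)\phi(\mathcal D)+\eta$.
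- For nasty noise, $\phi(P)=\phi(\mathcal D)+2\alpha$, while $\phi(\widehat{\mathcal D})\le\phi(\mathcal D)+2\eta$.
- For subtractive noise, $1+\phi(\mathcal D)=(1-\alpha)(1+\phi(P))$, while $1+\phi(\widehat{\mathcal D})\le(1+\phi(\mathcal D))/(1-\eta)$.

We specify adversaries by couplings. Suppose $\widehat S$ can be coupled with $S\sim\mathcal D^n$ so that it is a legal edit of $S$ with probability $0.99$. An adversary can draw $\widehat S$ from its conditional law given $S$, and leave $S$ unchanged if the result is illegal. An accurate mechanism run on $\widehat S$ therefore gives a transcript that is bad for $\mathcal D$ with probability at most $0.11$.

**Step 3: The planted experiment.** Fix the secrets and $m$. The sample $\widehat S$ is i.i.d. from the distribution $P_m$ obtained from $Q_m$ by replacing $\delta_\star$ with $\mathcal C_m$. We explain it as an edit of a sample from a distribution $\mathcal D_+$, as follows.

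| Noise | $\mathcal D_+$ | Clean sample $S$ |
|---|---|---|
| additive | $P_m$ conditioned on avoiding $z_+$ | the first $n$ points of $\widehat S$ other than $z_+$ |
| nasty | $P_m+\alpha(\delta_{z_-}-\delta_{z_+})$ | $\widehat S$ with each $z_+$ changed to $z_-$ |
| subtractive | $(1-\alpha)P_m+\alpha\delta_{z_-}$ | $\widehat S$ together with $n-n'$ copies of $z_-$ |

In the additive case, pad $S$ with fresh draws if it is too short. The edit is illegal only if $\mathrm{Bin}(n',1-\alpha)<n$ in the additive case, or $\mathrm{Bin}(n,\alpha)>\eta n$ in the other cases. By Chebyshev's inequality and $n\ge100/\tau^2$, each event has probability less than $0.01$.

Since every query has $\phi(z_\pm)=\pm1$, inequality (6) applies to all of them. So with probability $0.89$, every answer is at most $\phi_i(P_m)+4\tau$. Exchanging the anchors gives the corresponding lower bound. Hence, with probability $0.78$,
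$$|a_i-\phi_i(P_m)|\le4\tau\quad\text{for all }i.\tag{7}$$

For a code query, $\phi(P_m)=\alpha\chi(w^m)$. Under (7), the code therefore receives answers that are accurate to within $4\tau/\alpha\le8\tau/\eta$.

Now let the secrets be random again. A responder that knows $w^m$ can generate the sample itself and simulate the mechanism, in each of our settings:

- If the code is open, the responder sees everything needed to build the queries.
- In settings (ii) and (iii), the $i$th query reveals only the values $\chi(u)+\kappa_u[i]$. Outside the coalition, these are fresh uniform residues, which a blind responder can draw itself.
- In the remaining case of setting (i), a blind responder returns $0$ for every evaluation at a carrier of a user outside the coalition. The simulated run is independent of those users' keys. Each such evaluation hits the correct key with probability $1/d$, so the simulation errs with probability at most $0.01$.

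Thus (7) and $w^m\in\mathcal L$ both hold with probability at least $0.72$. The other words are independent of $\mathcal L$, so one of them lies in it with probability at most $(M-1)e^{-b}\le0.01$.

Finally, $\Psi_m(P_m)=\zeta\alpha+\beta\xi$ and $\beta\xi>8\tau$. We conclude that
$$\Pr_{\rm planted}[\text{last answer}>\zeta\alpha+4\tau]\ge0.71.\tag{8}$$

**Step 4: The null experiment.** Fix the secrets. Let $P^0_m$ be $Q$ with $\delta_\star$ replaced by $\mathcal C_m$, so that $\Psi_m(P_m^0)=\zeta\alpha$. We explain $\widehat S$ as an edit of a sample from a distribution $\mathcal D_0$ that does not depend on $m$.

*Additive noise.* Let $\mathcal D_0$ be $Q$ conditioned on avoiding $\star$. Take $S$ to be the first $n$ entries of $T$ other than $\star$, padded as before.

*Nasty noise.* Obtain $S$ by replacing each carrier in $\widehat S$ with its source. The source of a draw from $\mathcal C_m$ has the same law for every $m$. So $S\sim\mathcal D_0^n$, where $\mathcal D_0$ is $Q$ with that law in place of $\delta_\star$.

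*Subtractive noise.* Let $\mathcal C$ be uniform on the $2r$ carriers $(u,\kappa_u)$. Since $\mathcal C_m\le2\mathcal C$, the measure $\mathcal E_m=(2-\alpha)\mathcal C-(1-\alpha)\mathcal C_m$ is a distribution. Put
$$\mathcal D_0=(1-\alpha)P_m^0+\alpha\mathcal E_m.$$
Its restriction to the carriers is $\alpha(2-\alpha)\mathcal C$, so it does not depend on $m$. Obtain $S$ by adding $n-n'$ independent draws from $\mathcal E_m$ to $\widehat S$.

To see that $S\sim\mathcal D_0^n$, generate $T$ from $n$ independent slots. Each slot is empty with probability $\alpha$ and is otherwise drawn from $Q$. Condition on $m$ and on the positions and values of all anchors and data points. Each remaining slot is independently $\star$ or empty, with odds $(1-\alpha):1$, and is filled from $\mathcal C_m$ or $\mathcal E_m$ accordingly. These slots are therefore i.i.d. from $\mathcal C$, as required.

In each model, the edit is legal with probability $0.99$, by the same binomial bounds. For every index $m'$, the corruption from $\mathcal D_0$ to $P^0_{m'}$ meets the hypothesis of (6) for $\Psi_{m'}$. Hence, whichever index the analyst picks,
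$$\Pr_{\rm null}[\text{last answer}>\zeta\alpha+4\tau]\le0.11.$$
Together with (8), this contradicts Step 1. ∎

### 6.3 Setting of parameters

**Lower bounds in Theorem 7.** Apply Lemma 6.2 with $k-1$ queries and $\gamma=8\tau/\eta$. Parts (a) and (c) give a code with $b=\Omega(B(k,\tau,\ln d))$ for every $k\ge2$. This is $\Omega(\ln(1/\tau))$, so for small $\tau_0$ Lemma 6.3 applies with $n=\lfloor b/(10^4\tau^2)\rfloor$. Setting (ii) gives item 1. Setting (iii), with $d-1$ in place of $d$, gives item 2.

For items 3 and 4, take $d=\lfloor|\mathcal X|^{1/4}\rfloor$. We have $r\le k/\tau$, and we may reduce $b$ to at most $k/\tau$ without affecting the claimed bounds. For small $\tau_0$, it follows that $rd^2+9b^2\le|\mathcal X|$ and $|\mathcal X|^{1/5}\le d/100$. Setting (i) now gives item 4.

For item 3, use the open codes of parts (a) and (b). They have $b=\Omega(\ln\binom{k+\nu}k)$, because
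$$\ln\binom{k+\nu}k=\Theta\Big(\min\{k,\nu\}\,\ln\Big(1+\frac{\max\{k,\nu\}}{\min\{k,\nu\}}\Big)\Big).\tag{9}$$

**Upper bounds in Theorem 7.** The bounded-noise mechanism evaluates queries only on its sample, so Theorem 5 gives items 1, 2, and 4. By (9), it also gives item 3 when $k<\ln|\mathcal X|/\tau^2$.

For larger $k$, use multiplicative weights. Keep a distribution $H$, initially uniform. On a query $\phi$, as long as $|\phi(\widehat S)-\phi(H)|>\tau/2$, multiply $H$ by $e^{\pm\tau\phi/2}$ and renormalize, using the sign of $\phi(\widehat S)-\phi(H)$. Then answer $\phi(H)$.

By Hoeffding's lemma, each update lowers $\mathrm{KL}(\mathcal U(\widehat S)\|H)$ by at least $\tau^2/8$. So there are at most $8\nu$ updates. Their times and signs determine the transcript, which therefore takes at most $2^{8\nu}\binom{k+8\nu}k$ values. Since $\nu\le k$, the logarithm of this number is $O(\ln\binom{k+\nu}k)$. The sample always lies in $A_t$, so Lemma 4.1 with $j=0$ and a union bound over the bad transcripts complete the proof. ∎

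## References

- [BEK02] N. Bshouty, N. Eiron, E. Kushilevitz. PAC learning with nasty noise. *Theoret. Comput. Sci.*, 2002.
- [Bla23] G. Blanc. Subsampling suffices for adaptive data analysis. STOC 2023.
- [BLMT22] G. Blanc, J. Lange, A. Malik, L.-Y. Tan. On the power of adaptivity in statistical adversaries. COLT 2022. arXiv:2111.10352.
- [BNS+16] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC 2016.
- [BV25] G. Blanc, G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. STOC 2025. arXiv:2410.13548.
- [CHL+23] C. Canonne, S. Hopkins, J. Li, A. Liu, S. Narayanan. The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. FOCS 2023.
- [Cuf13] P. Cuff. Distributed channel synthesis. *IEEE Trans. Inform. Theory*, 2013.
- [DFH+15a] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.
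- [DFH+15b] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS 2015.
- [DK22] Y. Dagan, G. Kur. A bounded-noise mechanism for differential privacy. COLT 2022.
- [DSS+15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
- [FS18] V. Feldman, T. Steinke. Calibrating noise to variance in adaptive data analysis. COLT 2018.
- [GLL+26] E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699.
- [HR10] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
- [HU14] M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS 2014.
- [Hub64] P. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 1964.
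- [LBK25] T. Lechner, A. Bie, G. Kamath. On the learnability of distribution classes with adaptive adversaries. ICML 2025.
- [LW86] N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- [Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1981.
- [RZ16] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS 2016.
- [SU15] T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT 2015.
- [Tar03] G. Tardos. Optimal probabilistic fingerprint codes. STOC 2003.
- [Wyn75] A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 1975.
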